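\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}

\title{High SNR Consistent Compressive Sensing of Nonnegative Signals up to Sparsity $n^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kallummil and Kalyani showed that a suitably tuned LASSO is high signal to noise ratio (SNR) consistent under the exact recovery condition (ERC). They analysed the Dantzig selector for orthonormal matrices only. With $n$ measurements and $p\geq 2n$ unknowns, the known conditions that cover all $k$-sparse vectors require $k=O(\sqrt n)$. We study how far these results can be improved. On any class of signals that is closed under setting entries to zero, we prove that LASSO and the Dantzig selector are consistent for exactly the same matrices. For the class of all $k$-sparse vectors, ERC is necessary for both. For nonnegative signals, however, the square root barrier can be broken. We construct matrices with $p\asymp n^{4/3}$ for which the unmodified algorithms are consistent for every nonnegative vector of sparsity up to $k\asymp n^{2/3}$. Both exponents are optimal among matrices whose sparse eigenvalues are bounded after centring and rescaling. Among all matrices, $n^{2/3}$ is also the exact order of the largest sparsity at which the nonnegative irrepresentable condition can hold with a constant margin.
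\end{abstract}

\section{Introduction}
Consider the model $y=X\beta+w$, where $X\in\mathbb R^{n\times p}$ has columns of unit $l_2$ norm, $\beta$ is sparse and $w\sim\mathcal N(0,\sigma^2I_n)$. The support of $\beta$ is commonly estimated by the support of a solution to one of the programs
\begin{align*}
(l_1\text{-penalty}):\quad&\min_b\ \tfrac12\|y-Xb\|_2^2+\sigma\Gamma\|b\|_1,\\
(l_1\text{-error}):\quad&\min_b\ \|b\|_1\ \text{ subject to }\ \|y-Xb\|_2\leq\sigma\Gamma,\\
(\text{DS}):\quad&\min_b\ \|b\|_1\ \text{ subject to }\ \|X^T(y-Xb)\|_\infty\leq\sigma\Gamma.
\end{align*}
The first two are forms of LASSO, and the third is the Dantzig selector. A program is high SNR consistent if the probability $PE$ of returning a wrong support vanishes as $\sigma\to0$. Kallummil and Kalyani \cite{KK} identified the SNR adaptation
\begin{equation}\label{tuning}
\lim_{\sigma\to0}\Gamma=\infty,\qquad \lim_{\sigma\to0}\sigma\Gamma=0.
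\end{equation}
They proved that it makes $l_1$-penalty and $l_1$-error consistent under ERC, and DS consistent when $X$ is orthonormal \cite[Theorems 4, 7 and 9]{KK}. Their $n\times2n$ test matrix is guaranteed to work for sparsity $k<(1+\sqrt n)/2$. This paper asks how much larger the class of recoverable signals can be made when the programs are left unchanged.

\subsection{Notations used in this paper}
$X_j$ is column $j$ of $X$, $X_S$ contains the columns indexed by $S$, and $P_S$ is the orthogonal projection onto their span. We write $G=X^TX$. For a Gram or adjacency matrix $M$, $M_S$ is the principal submatrix on $S$. The spectral and Frobenius norms are $\|M\|$ and $\|M\|_F$, and the entrywise positive and negative parts are $M^+,M^-\geq0$. The all-ones vector is $\one$. Vector inequalities are entrywise, and vectors indexed by $S$ are padded with zeros when needed. A vector is $k$-sparse if it has at most $k$ nonzero entries. $Q(\cdot)$ is the standard Gaussian tail.

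\subsection{Prior literature on exact support recovery}
For one fixed signal, sign recovery by LASSO is governed by the irrepresentable condition \cite{Fuchs,ZY}, and about $2k\ln(p-k)$ Gaussian measurements suffice \cite{Wainwright}. Guarantees for all $k$-sparse signals at once are obtained from ERC \cite{Tropp}, usually through coherence or through a restricted isometry constant of order $k^{-1/2}$. The sequel \cite{KK2} to \cite{KK}, on orthogonal matching pursuit (OMP) with unknown $\sigma$, assumes the latter. When $p\geq2n$, the Welch bound limits both routes to $k=O(\sqrt n)$.

For nonnegative signals, a one-sided irrepresentable condition was studied by Slawski and Hein \cite{SH} and by Itoh, Duarte and Parente \cite{IDP}, one support at a time. We know of no earlier result showing that it can hold on all supports of size $k\gg\sqrt n$ with $p\geq2n$. Estimators with an additional thresholding step need fewer measurements \cite{SH}. As in \cite{KK}, our subject is the support returned by the program itself.

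Sufficient conditions for DS and LASSO to coincide are given in \cite{MRY,AR}. A separate irrepresentable condition for DS at a fixed signal is given in \cite{GZL}.

The exponent $2/3$ has appeared in two related problems. Balla \cite{Balla} proved that a spherical code in $\mathbb R^n$ with inner products at most $o(n^{-2/3})$ has at most $(2+o(1))n$ points. Generalized quadrangles give codes of size about $n^{4/3}$ at this threshold \cite{CGS}. The work closest to our construction is that of K\"ummerle and Mixon \cite{KM}. They obtain explicit restricted isometries of order $n^{2/3-o(1)}$ by selecting a locally sparse subgraph of a strongly regular graph, and they prove a $2/3$ barrier for estimates that use only $|G_{ij}|$. They do not study support recovery, and Remark \ref{offset} shows that restricted isometries cannot give our result without modification.

\subsection{Contributions of this paper}
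We first prove that the three programs are consistent for the same matrices on every class closed under setting entries to zero (Theorems \ref{suff} and \ref{nec}). The new part is necessity for DS. In particular, for the class of all $k$-sparse vectors, the DS result of \cite{KK} extends to all ERC matrices and to no others.

Our main result is an example with $p\asymp n^{4/3}$ on which all three programs are consistent for every nonnegative vector of sparsity up to $k\asymp n^{2/3}$ (Theorem \ref{example}). The programs are not given the sign constraint. The proof has two ingredients. A common offset added to the columns turns a bound on the eigenvalues of small subgraphs into the irrepresentable condition. Keeping a random constant fraction of a generalized quadrangle then gives that bound without a logarithmic loss.

We finally prove a matching lower bound on $n$ (Theorem \ref{lower}). It assumes either a bound on centred sparse eigenvalues or a constant margin in the irrepresentable condition. We do not prove it for matrices that satisfy neither assumption.

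\subsection{Organization of paper}
Section II collects the preliminaries. Section III characterizes consistency, Section IV constructs the example, and Section V proves the lower bound.

\section{Mathematical preliminaries}
\subsection{Qualifiers for design matrix $X$}
A \emph{pattern} is a pair $(S,s)$ with $S\subseteq\{1,\dots,p\}$ and $s\in\{\pm1\}^S$. If $X_S$ has full column rank, put
\[
\eta_{S,s}=X_SG_S^{-1}s,\qquad \eta_S=\eta_{S,\one},\qquad \eta_\emptyset=0.
\]

{\bf Definition 1:} The pattern $(S,s)$ satisfies the irrepresentable condition (IC) if $X_S$ has full column rank and $|X_j^T\eta_{S,s}|<1$ for all $j\notin S$. The set $S$ satisfies the nonnegative irrepresentable condition (IC$^+$) if $X_S$ has full column rank and $X_j^T\eta_S<1$ for all $j\notin S$. It satisfies IC$^+$ with margin $\theta\in(0,1]$ if, in addition, $X_j^T\eta_S\leq1-\theta$ for all $j\notin S$.

ERC is the condition $\max_{j\notin S}\|G_S^{-1}X_S^TX_j\|_1<1$. It holds exactly when $(S,s)$ satisfies IC for every $s$.

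{\bf Definition 2:} $X$ is \emph{$\kappa$-spread of order $k$} if, for some $c\in\mathbb R^n$, the matrix $Z=X-c\one^T$ satisfies
\begin{equation}\label{spread}
\|Zb\|_2^2\leq\kappa\,\frac{\|Z\|_F^2}{p}\,\|b\|_2^2\quad\text{for all $k$-sparse } b\geq0.
\end{equation}

This is the upper half of the restricted isometry property, required only for nonnegative vectors and only after an arbitrary centring. A matrix with restricted isometry constant $\delta_k$ is $(1+\delta_k)$-spread with $c=0$.

\begin{lemma}\label{positive}
If $X_S$ has full column rank and $S\setminus\{i\}$ satisfies IC$^+$ for every $i\in S$, then $a=G_S^{-1}\one>0$.
\end{lemma}
\begin{proof}
Let $T=S\setminus\{i\}$. Since $P_T\eta_S=\eta_T$, we have $\eta_S-\eta_T=a_i(I-P_T)X_i$. Taking the inner product with $X_i$ gives
\[
a_i\|(I-P_T)X_i\|_2^2=1-X_i^T\eta_T>0.\qedhere
\]
\end{proof}

\subsection{Generalized quadrangles}
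We use the following standard facts about the collinearity graph of a generalized quadrangle of order $(q,q^2)$ \cite[Sections 1.2 and 3.1]{PT}.

\begin{lemma}\label{GQ}
For every prime power $q$ there is a regular graph of degree $q(q^2+1)$ on $N=(q+1)(q^3+1)$ vertices with the following properties.\\
G1). On $\one^\perp$, its adjacency matrix $A$ has only the eigenvalues $q-1$ and $-(q^2+1)$. The second has multiplicity $q^3-q^2+q$.\\
G2). Two adjacent vertices have $q-1$ common neighbours. Three distinct, pairwise nonadjacent vertices have $q+1$ common neighbours.
\end{lemma}

By G2), any three distinct vertices have at most $q+1$ common neighbours. Define
\begin{equation}\label{H}
H(\rho)=(q-1)I+\rho\one\one^T-A,\qquad \rho_0=\frac1{q+1}.
\end{equation}
We have $H(\rho_0)\one=0$. By G1), $H(\rho_0)$ is therefore positive semidefinite of rank $q^3-q^2+q$. The norm of a nonnegative symmetric matrix is its largest eigenvalue, so every vertex set $T$ satisfies
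\begin{equation}\label{ambient}
\|A_T\|\leq q-1+\frac{|T|}{q+1}.
\end{equation}

\subsection{High SNR consistency on a hereditary class: Definition}
A family $\mathcal F$ of patterns is \emph{hereditary} if $(S,s)\in\mathcal F$ implies $(T,s_T)\in\mathcal F$ for all $T\subseteq S$. Two examples are the family $\mathcal F_k$ of all patterns with $|S|\leq k$ and its subfamily $\mathcal F_k^+$ with $s=\one$.

{\bf Definition 3:} Let $\Gamma>0$ be a deterministic function of $\sigma$, which may depend on $X$ and $\mathcal F$. A program succeeds if it has a minimizer and every minimizer has the same support as $\beta$. It is high SNR consistent on $\mathcal F$ if the probability of success tends to one as $\sigma\to0$, for every $\beta$ whose support and signs form a pattern in $\mathcal F$.

\section{High SNR consistency of convex relaxations on hereditary classes}
When one pattern is considered, we change the signs of columns so that $s=\one$. We then write $a=G_S^{-1}\one$ and $\eta=X_Sa$.

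\subsection{Sufficient conditions}
\begin{thm}\label{suff}
Let $\mathcal F$ be hereditary, and suppose that all its patterns satisfy IC. Then $l_1$-penalty, $l_1$-error and DS are high SNR consistent on $\mathcal F$ whenever (\ref{tuning}) holds.
\end{thm}
\begin{proof}
We use the standard dual certificate \cite{Fuchs,Wainwright}. Zero is the unique minimizer of $l_1$-penalty or DS exactly when $\|X^Ty\|_\infty\leq\sigma\Gamma$, and of $l_1$-error exactly when $\|y\|_2\leq\sigma\Gamma$. This settles $\beta=0$.

Suppose that $\beta$ has pattern $(S,\one)$ with $S\neq\emptyset$. For $\lambda>0$, let $b(\lambda)$ be supported on $S$ and equal there to $\beta_S+G_S^{-1}X_S^Tw-\lambda a$. Its residual is $r=(I-P_S)w+\lambda\eta$. Consider the event
\begin{equation}\label{event}
b(\lambda)_S>0,\qquad |X_j^T(I-P_S)w|<\lambda(1-|X_j^T\eta|)\quad\text{for all } j\notin S.
\end{equation}
Its probability tends to one if $\lambda\to0$ and $\lambda/\sigma\to\infty$ in probability. On this event $X_S^Tr=\lambda\one$, and $|X_j^Tr|<\lambda$ off $S$. Since $X_S$ has full column rank, $b(\lambda)$ is the unique minimizer of $\frac12\|y-Xb\|_2^2+\lambda\|b\|_1$. Taking $\lambda=\sigma\Gamma$ proves the claim for $l_1$-penalty.

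For $l_1$-error, take $\lambda=(\sigma^2\Gamma^2-\|(I-P_S)w\|_2^2)^{1/2}/\|\eta\|_2$. This is well defined with probability tending to one, and $\lambda/(\sigma\Gamma)\to1/\|\eta\|_2$ in probability. Now $\|r\|_2=\sigma\Gamma$. A feasible vector whose $l_1$ norm is at most that of $b(\lambda)$ also minimizes the penalized objective, so it equals $b(\lambda)$.

For DS, take $\lambda=\sigma\Gamma$. By Lemma \ref{positive}, $a>0$. Hence every feasible $b$ satisfies
\[
\|b\|_1\geq\eta^TXb=\eta^Ty-a^TX_S^T(y-Xb)\geq\eta^Ty-\lambda\one^Ta.
\]
On (\ref{event}), $b(\lambda)$ is feasible and attains equality throughout. Conversely, equality forces $b$ to be supported in $S$ and $X_S^T(y-Xb)=\lambda\one$. Thus $b=b(\lambda)$.
\end{proof}

\subsection{Necessary conditions}
The dual solution of DS need not be supported on $S$, so DS has more certificates available than LASSO. The next theorem shows that they give no advantage on a hereditary class.

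\begin{thm}\label{nec}
Let $\mathcal F$ be hereditary and contain a nonempty pattern. If any one of the three programs is high SNR consistent on $\mathcal F$, then (\ref{tuning}) holds and every pattern in $\mathcal F$ satisfies IC.
\end{thm}
\begin{proof}
Consistency at $\beta=0$ forces $\Gamma\to\infty$, by the criterion for a zero solution given above. If $\sigma\Gamma\geq\lambda_0>0$ along a sequence $\sigma\to0$, then a nonzero $\beta$ with $\|X\beta\|_2<\lambda_0$ is estimated by zero with probability tending to one along that sequence. Hence (\ref{tuning}) holds.

Suppose that $(S,\one)\in\mathcal F$ violates IC, with $|S|$ as small as possible. All its proper subpatterns satisfy IC. Let $\beta$ be the indicator vector of $S$.

If $X_S$ had a nonzero null vector, we could move $\beta$ along it until an entry first vanishes. The new vector would have a smaller pattern in $\mathcal F$ and give the same distribution of $y$, which contradicts consistency. So $X_S$ has full column rank, and $|X_j^T\eta|\geq1$ for some $j\notin S$. After changing the sign of $X_j$, we may assume $X_j^T\eta\geq1$.

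A minimizer of any of the three programs satisfies $\|X_S^T(y-Xb)\|_\infty\leq\sigma\Gamma$. Minimizers supported on $S$ therefore converge to $\beta$ in probability. Thus the event
\[
\mathcal E=\{\text{minimizers exist, and each has support $S$ and is positive on $S$}\}
\]
has probability tending to one.

{\bf Case 1 ($l_1$-penalty and $l_1$-error):} Let $b$ be a minimizer on $\mathcal E$. If $X_j=X_Sh$ for some $h$, then $\one^Th=X_j^T\eta\geq1$. For small $t>0$, the vector $b+t(e_j-h)$ has the same fit and no larger $l_1$ norm. It is a minimizer with a different support, which is impossible on $\mathcal E$. Hence $(I-P_S)X_j\neq0$.

The optimality conditions give $\lambda\geq0$ such that $r=y-Xb$ satisfies $X_S^Tr=\lambda\one$ and $X_j^Tr\leq\lambda$. For $l_1$-error, this follows from the Lagrange multiplier rule and $b\neq0$ if the constraint is strictly feasible. If it is not, then $X^Tr=0$ and we take $\lambda=0$. Consequently $r=(I-P_S)w+\lambda\eta$, and
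\[
X_j^T(I-P_S)w\leq\lambda(1-X_j^T\eta)\leq0.
\]
The left side is a nondegenerate centred Gaussian variable. So $\mathbb P(\mathcal E)\leq1/2$, a contradiction.

{\bf Case 2 (DS):} Put $\lambda=\sigma\Gamma$ and $\xi=X^T(I-P_S)w/\lambda$. Then $\xi_S=0$, and $\xi\to0$ in probability. We can therefore choose a sequence of pairs $(\sigma,w)$ on which $\mathcal E$ holds and $\xi\to0$. The residual of a minimizer has the form $(I-P_S)w+\lambda Xv$, with $v$ supported in $S$.

Write DS as a linear program in the positive and negative parts of $b$. By the strict complementarity theorem \cite{GT}, a solvable linear program has an optimal primal--dual pair in which every vanishing variable has a positive reduced cost. On $\mathcal E$ this gives $v$ as above and a dual vector $u\in\mathbb R^p$ such that
\begin{gather}
(Gu)_S=\one,\qquad |(Gu)_l|<1\quad\text{for } l\notin S,\label{dual}\\
\|\xi+Gv\|_\infty\leq1,\qquad(\xi+Gv)_l=\operatorname{sign}(u_l)\quad\text{if } u_l\neq0.\label{slack}
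\end{gather}
The vectors $v$ are bounded, since $G_S$ is invertible and $\xi_S=0$. Pass to a subsequence on which $\operatorname{sign}(u)$ is constant and $v\to v^*$, and fix one $u$ from it. By (\ref{slack}), $\|Gv^*\|_\infty\leq1$ and $u^TGv^*=\|u\|_1$. By (\ref{dual}), every $v'$ supported in $S$ with $\|Gv'\|_\infty\leq1$ then satisfies
\begin{equation}\label{optimal}
\one^Tv'=u^TGv'\leq\|u\|_1=\one^Tv^*.
\end{equation}

We now use heredity to show that $v^*\geq0$. Fix $i\in S$, and let $T=S\setminus\{i\}$ and $a'=G_T^{-1}\one$, with $a'=0$ if $T$ is empty. IC for $(T,\one)$ gives $\|Ga'\|_\infty\leq1$, and Lemma \ref{positive} gives $a'\geq0$. Hence, by (\ref{optimal}),
\[
\one^Tv^*\geq\one^Ta'\geq a'^TGv^*=\one^Tv^*-(1-X_i^T\eta_T)v_i^*.
\]
Since $X_i^T\eta_T<1$, we get $v_i^*\geq0$. It follows that
\[
\|X(u-v^*)\|_2^2=u^TGu+v^{*T}Gv^*-2u^TGv^*\leq\|u\|_1+\one^Tv^*-2\|u\|_1=0.
\]
So $Xu$ lies in the span of $X_S$. Since $X_S^TXu=\one$, it equals $\eta$. Now (\ref{dual}) gives $|X_j^T\eta|<1$, a contradiction.
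\end{proof}

\begin{cor}
Each of the three programs can be tuned to be high SNR consistent for all $k$-sparse vectors if and only if ERC holds on every support of size at most $k$.
\end{cor}

\section{High SNR consistency for nonnegative signals: Construction}
\begin{thm}\label{example}
Let $n$ be sufficiently large, $p\leq10^{-5}n^{4/3}$ and $k\leq10^{-5}n^{2/3}$.\\
1). There is an $n\times p$ matrix with unit norm columns for which $l_1$-penalty, $l_1$-error and DS are high SNR consistent for every nonnegative $k$-sparse vector, under any tuning that satisfies (\ref{tuning}). This matrix is $2$-spread of order $k$.\\
2). There is an $n\times p$ matrix with unit norm columns for which every set of size at most $k$ satisfies IC$^+$ with margin $1/2$.
\end{thm}

The idea is as follows. The Welch bound forces the correlations between columns to have root mean square at least of order $n^{-1/2}$. A signal with arbitrary signs can make $k$ such correlations add up. For a nonnegative signal, only correlations above a common baseline do harm. We make these of order $n^{-2/3}$, and meet the Welch bound with rare correlations that lie about $n^{-1/3}$ below the baseline.

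\subsection{From graphs to design matrices}
\begin{lemma}\label{graph}
Let $A$ be the adjacency matrix of any graph on $p$ vertices, and let $q\geq2$ and $0<\rho\leq1$. Suppose that $\|A_S\|\leq(q-1)/2$ whenever $|S|\leq k$, and that $X$ has Gram matrix $H(\rho)/(q-1+\rho)$, with $H(\rho)$ as in (\ref{H}). Then for $1\leq|S|\leq k$, the matrix $X_S$ has full column rank, and there is $t\in(0,2k/(q-1)]$ such that
\[
\frac{(\rho-1)t}{1+\rho t}\leq X_j^T\eta_S\leq\frac{\rho t}{1+\rho t}\qquad\text{for all } j\notin S.
\]
In particular, if $\rho=1$, then every pattern in $\mathcal F_k^+$ satisfies IC.
\end{lemma}
\begin{proof}
The matrix $B=(q-1)I-A_S$ has all eigenvalues at least $(q-1)/2$, so $G_S$ is positive definite. The Neumann series gives
\begin{equation}\label{neumann}
g:=B^{-1}\one=\sum_{m\geq0}\frac{A_S^m\one}{(q-1)^{m+1}}\geq\frac{\one}{q-1}.
\end{equation}
Put $t=\one^Tg\leq2|S|/(q-1)$. Since $(B+\rho\one\one^T)g=(1+\rho t)\one$, we have $G_S^{-1}\one=(q-1+\rho)g/(1+\rho t)$. Hence, for $j\notin S$,
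\[
X_j^T\eta_S=\frac{\sum_{i\in S}(\rho-A_{ji})g_i}{1+\rho t}.
\]
Both bounds follow from $g>0$ and $A_{ji}\in\{0,1\}$.
\end{proof}

\subsection{Random thinning of the quadrangle}
The graph of Lemma \ref{GQ} contains cliques of size $q+1$, so Lemma \ref{graph} cannot be applied to it with $k>q$. Keeping a constant fraction of its vertices removes every obstruction up to size of order $q^2$. The proof combines Maurey's empirical method (see \cite{RV}) with the practice of counting sets in a pseudorandom graph before sampling from it (see \cite{AlonRodl}).

\begin{lemma}\label{thin}
Let $\epsilon=1/3000$. For all sufficiently large prime powers $q$, the graph of Lemma \ref{GQ} has a vertex set $U$ with $|U|\geq\epsilon N/2$ such that $\|A_S\|\leq(q-1)/2$ for every $S\subseteq U$ with $|S|\leq\epsilon q^2$.
\end{lemma}
\begin{proof}
{\bf Step 1 (choice of $U$):} Let $\ell=\lceil7\ln N\rceil$. For a sequence $F$ of $m\geq1$ vertices, with repetitions allowed, let $C(F)$ be the set of vertices adjacent to at least $\ell$ terms of $F$. Include each vertex in $U$ independently with probability $\epsilon$. Then
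\[
\mathbb E\,e^{|U\cap C(F)|}=(1+\epsilon(e-1))^{|C(F)|}\leq e^{2\epsilon|C(F)|}.
\]
By Markov's inequality, the bound
\begin{equation}\label{container}
|U\cap C(F)|\leq2\epsilon|C(F)|+2m\ln N
\end{equation}
fails with probability at most $N^{-2m}$. There are $N^m$ sequences of length $m$, so (\ref{container}) holds for all $m$ and $F$ with probability at least $1-1/(N-1)$. By Chebyshev's inequality, $|U|\geq\epsilon N/2$ with probability at least $1-4/(\epsilon N)$. Fix $U$ with both properties.

Let $S\subseteq U$ with $1\leq|S|\leq\epsilon q^2$, and put $\Lambda=\|A_S\|$. Let $x\geq0$ be a unit eigenvector of $A_S$ for $\Lambda$, padded with zeros, and put $f=Ax\in\mathbb R^N$. Then
\[
f_j=\Lambda x_j\ \ (j\in S),\qquad \Lambda^2=\sum_{j\in S}f_j^2,\qquad 0\leq f_j\leq\|x\|_1\leq q.
\]
Also $\Lambda\leq2q$ by (\ref{ambient}).

{\bf Step 2 (level sets of $f$):} Let $M(\tau)$ be the number of vertices of the whole graph with $f_j>\tau$. We claim that for all $\tau>0$,
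\begin{equation}\label{level}
|\{j\in S:f_j>\tau\}|\leq2\epsilon\min\{q^2,M(\tau/6)\}+\frac{6\ell q\ln N}{\tau}.
\end{equation}
The left side vanishes unless $\tau<\|x\|_1$. In that case let $m=\lceil2\ell\|x\|_1/\tau\rceil\leq3\ell\|x\|_1/\tau$, and draw the $m$ terms of $F$ independently from the distribution $x/\|x\|_1$. The number $Y_j$ of terms adjacent to $j$ is binomial with mean $mf_j/\|x\|_1$.

If $f_j>\tau$, this mean is at least $2\ell$, and the Chernoff bound gives $\mathbb P(Y_j<\ell)\leq e^{-\ell/4}$. If $f_j\leq\tau/6$, the mean is at most $\ell/2$, and
\[
\mathbb P(Y_j\geq\ell)\leq2^{-\ell}\,\mathbb E\,2^{Y_j}\leq2^{-\ell}e^{\ell/2}\leq e^{-\ell/6}.
\]
Since $Ne^{-\ell/6}<1$, some sequence $F$ of length $m$ satisfies
\[
\{j:f_j>\tau\}\subseteq C(F)\subseteq\{j:f_j>\tau/6\}.
\]
Now (\ref{container}) and the trivial bound $|S|\leq2\epsilon q^2$ give (\ref{level}).

{\bf Step 3 (small entries of $x$):} Let $S_1=\{j\in S:x_j\leq q^{-1/10}\}$. On $S_1$ we have $f_j\leq\tau_0:=2q^{9/10}$. Let $T$ index the $q^2$ largest entries of $f$. By (\ref{ambient}),
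\[
\int_0^\infty2\tau\min\{q^2,M(\tau/6)\}\,d\tau=36\sum_{j\in T}f_j^2\leq36\|A_{S\cup T}\|^2\leq324q^2.
\]
Multiplying (\ref{level}) by $2\tau$ and integrating over $(0,\tau_0)$ therefore gives
\begin{equation}\label{light}
\sum_{j\in S_1}f_j^2\leq648\epsilon q^2+24\ell q^{19/10}\ln N.
\end{equation}

{\bf Step 4 (large entries of $x$):} The set $S_2=S\setminus S_1$ has size $h\leq q^{1/5}$. By the Cauchy--Schwarz inequality, $f_j^2$ is at most the number of neighbours of $j$ in $S$. So $\sum_{j\in S_2}f_j^2$ is at most the number of adjacent pairs in $S\times S_2$. By G2), at most $\binom h3(q+1)$ vertices have three or more neighbours in $S_2$. Hence
\begin{equation}\label{heavy}
\sum_{j\in S_2}f_j^2\leq2|S|+h\binom h3(q+1)\leq2\epsilon q^2+q^{4/5}(q+1).
\end{equation}

Adding (\ref{light}) and (\ref{heavy}) gives $\Lambda^2\leq\frac{13}{60}q^2+o(q^2)$, uniformly in $S$. This is less than $(q-1)^2/4$ for large $q$.
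\end{proof}

\subsection{Proof of Theorem \ref{example}}
Let $q$ be the power of two with $q\leq n^{1/3}<2q$. Then $k\leq\epsilon q^2$ and $p\leq\epsilon q^4/2$. Restrict $A$ and $H(\rho)$ to $p$ vertices of the set $U$ from Lemma \ref{thin}. There is a matrix $Z$ with $n-1\geq q^3-q^2+q$ rows and Gram matrix $H(\rho_0)/q$. Its columns have squared norm $q/(q+1)$.

For 1), obtain $X$ by appending to $Z$ the constant row $(q+1)^{-1/2}\one^T$. Its Gram matrix is $H(1)/q$, which has unit diagonal. Lemma \ref{graph} and Theorem \ref{suff} give consistency. Subtracting a common vector from the columns of $X$ removes the constant row. For $k$-sparse $b\geq0$, we have $b^TAb\geq0$ and $(\one^Tb)^2\leq k\|b\|_2^2$. Hence
\[
\frac{\|Zb\|_2^2}{\|Z\|_F^2/p}\leq\frac{q^2-1+k}{q^2}\|b\|_2^2\leq2\|b\|_2^2.
\]

For 2), normalize the columns of $Z$ and append a zero row. Lemma \ref{graph} applies with $\rho=\rho_0$. Since $\rho_0t\leq2k/(q^2-1)\leq1$, it gives $X_j^T\eta_S\leq1/2$. \qed

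\begin{remark}
In part 1), distinct columns have inner product $0$ or $1/q$. The mutual incoherence condition used in \cite{KK} certifies only $k<(q+1)/2$ at coherence $1/q$. The sparsity attained is of the order of the square of this value.
\end{remark}

\begin{remark}
Lemma \ref{thin} is not explicit. A weaker explicit example follows from \cite[Sections 3 and 4]{KM}. For primes $q\equiv3\pmod4$ and integers $1\leq L\leq q$, that paper constructs a graph on $Lq^3$ vertices for which $H((q-1)/q^2)$ is positive semidefinite of rank at most $(q-1)(q^2+1)$, and $\|A_S\|=O(L\sqrt k\log2k)$ for $|S|\leq k\leq q^2$. Lemma \ref{graph} with $\rho=1$ then gives consistency with $n=q^3$, $p=Ln$ and $k\asymp n^{2/3}/(L\log n)^2$. This exceeds $\sqrt n$ only for $L$ below $n^{1/12}$. Lemma \ref{thin} retains $k\asymp n^{2/3}$ up to $L\asymp n^{1/3}$.
\end{remark}

\subsection{On the SNR required by the construction}
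A polynomial SNR suffices in part 1). With $\rho=1$ and $|S|=m$, the proof of Lemma \ref{graph} gives $G_S\succeq I/4$ and $1-|X_j^T\eta_S|\geq1/(1+t)\geq1/q$. It also gives $g_i\leq2\sqrt m/(q-1)$ and $t\geq m/(q-1)$, so that
\[
a_i=\frac{qg_i}{1+t}\leq\frac{2q\sqrt m}{q-1+m}\leq2\sqrt q.
\]
Let $\beta_{\min}$ be the smallest nonzero entry of $\beta$. A union bound in (\ref{event}) shows that, for $l_1$-penalty and DS,
\[
PE\leq2p\,Q(\Gamma/q)+k\,Q\!\left(\frac{\beta_{\min}}{2\sigma}-\sqrt q\,\Gamma\right).
\]
With $\Gamma=q\sqrt{6\ln n}$, this gives $PE\leq1/n$ whenever $\beta_{\min}\geq10\sigma\sqrt{n\ln n}$.

\section{High SNR consistency for nonnegative signals: Necessary conditions}
By Theorem \ref{nec}, consistency of any of the three programs on $\mathcal F_k^+$ implies IC$^+$ on every set of size at most $k$. We bound $k$ under this weaker condition. The first tool is a finite version of the maximum principle of potential theory.

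\begin{lemma}\label{maximum}
Suppose that every set of size at most $k$ satisfies IC$^+$. Let $\nu\geq0$ have support $T$, where $1\leq|T|\leq k$, and let $i\notin T$. Then
\begin{equation}\label{mp}
(G\nu)_i\leq\max_{j\in T}(G\nu)_j.
\end{equation}
If all these sets have margin $\theta$, then the right side can be multiplied by $1-\theta$, and $X$ is $(1/\theta)$-spread of order $k$.
\end{lemma}
\begin{proof}
The maximum in (\ref{mp}) is positive, since $\nu^TG\nu>0$. Project $X_i$ onto the cone generated by $X_T$. This gives $X_i=X_Rh+e$ with $R\subseteq T$, $h\geq0$, $X_R^Te=0$ and $X_T^Te\leq0$. Then $\one^Th=X_i^T\eta_R$, and
\[
(G\nu)_i\leq h^T(G\nu)_R\leq(X_i^T\eta_R)\max_{j\in T}(G\nu)_j.
\]
This proves both forms of (\ref{mp}).

With margin $\theta$, induction on $|T|\leq k$ gives $\sum_{l\in T}G_{jl}\leq1+(1-\theta)/\theta=1/\theta$ for every $j\in T$. Indeed, one applies the margin form of (\ref{mp}) to the indicator of $T\setminus\{j\}$. For $|S|\leq k$ and $j\in S$, take $T=\{l\in S:G_{jl}>0\}$. It follows that all row sums of $G_S^+$ are at most $1/\theta$. Thus $b^TGb\leq b^TG^+b\leq\|b\|_2^2/\theta$ for $k$-sparse $b\geq0$.
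\end{proof}

\begin{thm}\label{lower}
Let $\kappa\geq1$ and $p\geq4\kappa n$. Suppose that $X$ is $\kappa$-spread of order $k$ and that every set of size at most $k$ satisfies IC$^+$. Then
\[
k\leq(16\kappa)^{12}\min\left\{n^{2/3},\ \frac{n^2}{p}+\sqrt n\right\}.
\]
\end{thm}
\begin{proof}
Step 1 derives a one-sided correlation bound from IC$^+$. Step 2 splits each row as in \cite[Theorem 4]{KM}. Step 3 uses positivity of the entrywise cube, as in the cubic bound for spherical codes \cite{Lev}.

We may assume $k\geq1$. IC$^+$ for singletons shows that the columns are distinct, so $Z\neq0$ in (\ref{spread}). Rescale $Z$ so that $\|Z\|_F^2=p$, and order its columns so that $\|Z_1\|_2\leq\dots\leq\|Z_p\|_2$. Put $K=Z^TZ$. Then $K_{ii}\leq\kappa$ by (\ref{spread}). Since $K$ has trace $p$ and rank at most $n$,
\begin{equation}\label{welch}
\|K\|_F^2\geq p^2/n.
\end{equation}

{\bf Step 1 (positive entries):} Fix $i$ and $T\subseteq\{i+1,\dots,p\}$ with $1\leq|T|=m\leq k$. Let $z=Z\nu$ be the point of least norm in the convex hull of the columns of $Z_T$, where $\nu$ is a probability vector on $T$. Comparing with their average gives $\|z\|_2^2\leq\kappa/m$. Minimality also gives $Z_j^Tz=\|z\|_2^2$ whenever $\nu_j>0$.

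The columns of $X$ have equal norms, so (\ref{mp}) gives an index $j$ with $\nu_j>0$ and $\|X_j-X\nu\|_2\leq\|X_i-X\nu\|_2$. Translation and scaling preserve this inequality, so $\|Z_j-z\|_2\leq\|Z_i-z\|_2$. Since $\|Z_i\|_2\leq\|Z_j\|_2$, we obtain
\[
\min_{l\in T}K_{il}\leq Z_i^Tz\leq Z_j^Tz\leq\kappa/m.
\]
Hence the $m$th largest of the entries $K_{ij}$ with $j>i$ is at most $\kappa/\min\{m,k\}$. Put $W_r=\sum_{i,j}(K_{ij}^+)^r$ and $L_k=3+2\ln k$. By symmetry,
\[
W_r\leq p\kappa^r\Big(1+2\sum_{m=1}^km^{-r}+\frac p{k^r}\Big).
\]
In particular,
\begin{equation}\label{moments}
W_1\leq p\kappa\Big(L_k+\frac pk\Big),\qquad W_2\leq p\kappa^2\Big(5+\frac p{k^2}\Big),\qquad W_3\leq p\kappa^3\Big(4+\frac p{k^3}\Big).
\end{equation}

{\bf Step 2 (the first bound):} Let $b$ retain the $k$ largest entries of row $i$ of $K^+$, or of row $i$ of $K^-$. In either case,
\[
\|b\|_2^2=|Z_i^TZb|\leq\sqrt{\kappa K_{ii}}\,\|b\|_2.
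\]
Thus $\|b\|_2^2\leq\kappa K_{ii}\leq\kappa^2$. Every entry of the row that is retained in neither case has magnitude at most $\kappa/\sqrt k$. Also $\sum_{i,j}|K_{ij}|\leq2W_1$, because $\one^TK\one\geq0$. Therefore $\|K\|_F^2\leq2\kappa p+2\kappa W_1/\sqrt k$. With (\ref{welch}) and (\ref{moments}), this yields
\[
\frac pn\leq2\kappa+\frac{2\kappa^2L_k}{\sqrt k}+\frac{2\kappa^2p}{k^{3/2}}.
\]
If $k>(16\kappa)^4$, then $L_k\leq8k^{1/4}$ shows that the middle term is at most $\kappa$. Since $3\kappa\leq3p/(4n)$, we get $k^{3/2}\leq8\kappa^2n$. So in all cases
\begin{equation}\label{first}
k\leq(16\kappa)^4n^{2/3}.
\end{equation}

{\bf Step 3 (the second bound):} If $p<k^2$, then (\ref{first}) gives $k<k^3/p\leq(16\kappa)^{12}n^2/p$. Suppose that $p\geq k^2$, so that $L_k\leq3k\leq3p/k$. Both $K$ and its entrywise cube are positive semidefinite. Hence $\sum K_{ij}^-\leq W_1$ and $\sum(K_{ij}^-)^3\leq W_3$. The Cauchy--Schwarz inequality gives $\|K\|_F^2\leq W_2+\sqrt{W_1W_3}$. By (\ref{welch}) and (\ref{moments}),
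\[
\frac pn\leq\kappa^2\left(5+\frac p{k^2}+2\sqrt{\frac pk}\Big(2+\sqrt{\frac p{k^3}}\Big)\right)\leq\kappa^2\left(9\sqrt{\frac pk}+\frac{3p}{k^2}\right).
\]
Thus $k\leq324\kappa^4n^2/p$ or $k\leq\kappa\sqrt{6n}$.
\end{proof}

For bounded $\kappa$, the sparsity in Theorem \ref{example} is therefore optimal up to a constant factor. At that sparsity, the number of columns cannot exceed $O(n^{4/3})$. The square root barrier returns once $p\geq n^{3/2}$. Combining Theorems \ref{nec}--\ref{lower} with Lemma \ref{maximum} gives the following.

\begin{cor}
Let $n\to\infty$ with $8n\leq p\leq10^{-5}n^{4/3}$. Over $n\times p$ matrices with unit norm columns, both of the following quantities are $\Theta(n^{2/3})$.\\
1). The largest $k$ for which some matrix that is $2$-spread of order $k$ makes $l_1$-penalty, $l_1$-error or DS high SNR consistent for all nonnegative $k$-sparse vectors.\\
2). The largest $k$ for which some matrix, with no further restriction, satisfies IC$^+$ with margin $1/2$ on all sets of size at most $k$.
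\end{cor}

\begin{remark}\label{offset}
The constant row in Theorem \ref{example} destroys the restricted isometry property, and this is unavoidable. Suppose that all patterns in $\mathcal F_k^+$ satisfy IC and that (\ref{spread}) holds with $c=0$. Let $|T|=m\leq k$ and $i\notin T$, and suppose that the entries $G_{ij}$, $j\in T$, have one sign and magnitude at least $\gamma$. Lemma \ref{positive} and the Cauchy--Schwarz inequality give
\[
1>|X_i^T\eta_T|\geq\gamma\,\one^TG_T^{-1}\one\geq\frac{\gamma m^2}{\one^TG_T\one}\geq\frac{\gamma m}{\kappa}.
\]
Summing squares along the rows of $G$ and using $\|G\|_F^2\geq p^2/n$, we get $p/n\leq1+4\kappa^2+\kappa^2p/k^2$. Hence $k\leq\kappa\sqrt{2n}$ whenever $p\geq10\kappa^2n$.
\end{remark}

\section{Conclusion}
For the class of all sparse signals, ERC is the exact condition for high SNR consistency of both forms of LASSO and of the Dantzig selector. For nonnegative signals, the same programs with the same SNR adaptation can be consistent up to sparsity of order $n^{2/3}$. This order is optimal for matrices with bounded spread. The construction is asymptotic, its constants are far from practical, and we make no claim for OMP. It remains open whether Theorem \ref{lower} holds without the spread assumption.

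\end{document}
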